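# SP-LW: Near-Optimal Selfish Personalization with Drifting Bias and Moving Client Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that borrows gradients from its peers must learn which mixture of them is useful, and the answer can change as the model moves. Kiselman and Levy (2026) compete with the best fixed mixture, up to a factor of 4, assuming that every peer's bias is constant. We propose *SP-LW*, a local-weighting method that needs no stationarity. For any $\tau\in(0,1]$, it competes up to a factor $1+\tau$ with weights and bias corrections that are chosen in hindsight and change along the trajectory. We then determine, up to logarithmic factors, the minimax rate for smooth non-convex objectives when each ball of radius $R$ has its own useful mixture. With $M$ clients, $T$ rounds, noise level $\sigma$ and initial gap $\delta$, not knowing these mixtures costs $M\sigma^2/T+(M\sigma^2\delta/(RT))^{2/3}$, capped by the error of training alone. The lower bound holds for all randomized algorithms.

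## 1 Introduction

In selfish federated learning, one target client uses the gradients of other clients to reduce its own risk. Averaging lowers the noise, but it introduces bias because the peers have different objectives. A good mixture has low variance and small total bias. Its members need not resemble the target, since their biases may cancel.

Kiselman and Levy (2026) learn such a mixture online. Their main result (their Theorem 4.2) bounds the cumulative bias–variance cost of their method, SP-CACW, by four times that of the best fixed weights, plus $O(Mg_{\max}^2\log T)$. Here $g_{\max}$ bounds the stochastic gradients. The theorem assumes stationary bias, which, if it holds at all models, means that each peer's objective differs from the target's by an affine function. They also discuss replacing each bias by a bound on its norm, but this gives up cancellation.

Without stationarity, a fixed mixture is a weak benchmark, because peers that help in one region of parameter space may be harmful in another. We ask how fast the target can converge when useful mixtures exist only locally.

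Our contributions are the following.

- **An oracle inequality without stationarity** (Theorem 4.1). The biases may vary arbitrarily, and the comparator may change its weights and subtract a bias correction. The factor 4 becomes $1+\tau$. The target's own variance replaces $g_{\max}^2$, and the size of the biases enters only through a logarithm.
- **A convergence rate for moving weights** (Theorem 4.2). The target obtains a linear speedup even if no single mixture is useful everywhere. The heterogeneity parameters need not be known (Corollary 4.3).
- **A matching lower bound** (Theorem 5.1). Every term of the rate is necessary up to logarithms, including the linear dependence on $M$ and the exponent $2/3$.

**Related Work.** One line of work takes the weights or the dissimilarities as given. Chayti et al. (2021) analyze weighted averaging and bias correction for personalization, and Even et al. (2022) give matching bounds for known discrepancies. Chayti and Karimireddy (2024) and Woodworth et al. (2023) exploit a known helper whose Hessian is close to the target's. We take the idea of bias correction from this line. For a known helper, the term $\sigma\sqrt{\kappa\delta/T}$ in our rate is due to Chayti and Karimireddy.

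A second line learns whom to trust. **(i) Clustering:** Werner et al. (2023) obtain a speedup in the cluster size under a separation assumption. **(ii) Adaptive weighting:** Tupitsa et al. (2024) choose weights at each step by minimizing the target loss, and their bound takes the accuracy of that minimization as given. Philippenko et al. (2025) analyze time-varying weights defined through exact gradients. Kuruzov et al. (2026) learn bias-cancelling weights for a strongly convex objective that no client observes. We know of no earlier guarantee that tracks moving, bias-cancelling weights and counts every sample spent on finding them.

Our estimator is recursive least squares, analyzed with the determinant potential of Lai and Wei (1982), Vovk (2001), and Azoury and Warmuth (2001). Restarting a learner to handle drift is also standard (Besbes et al., 2015). Our lower bound builds on the chains of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023). A block-wise chain appears in Hu and Simchi-Levi (2026), and clock coordinates appear in lower bounds for local search (Zhang, 2006). The new feature of our chain is that on every ball it equals a mixture of a limited number of peers, while the peers reveal nothing about its next link.

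## 2 Problem Setup

**Selfish Personalization.** There are $M\ge2$ clients, indexed $0,\dots,M-1$, with differentiable risks $f^{(i)}:\mathbb R^d\to\mathbb R$. The target's risk is $f:=f^{(0)}$. In each of $T\ge2$ rounds, the target chooses a point $w$, and each client $i$ returns a stochastic gradient with mean $\nabla f^{(i)}(w)$. Each reply uses a fresh, independent sample.

We are given $w_1$ and $\delta>0$ with $f(w_1)-\inf f\le\delta$. The error of an output $\widehat w$ is $\mathrm{err}:=\mathbb E\|\nabla f(\widehat w)\|^2$.

**Assumption 2.1 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2 (Bounded Variance).** At every point, the reply $g$ of client $i$ satisfies $\mathbb E\|g-\nabla f^{(i)}(w)\|^2\le\sigma_i^2$, where $\sigma_i>0$.

For weights $\alpha$ in the simplex $\Delta_M$, write
$$
b^{(i)}=\nabla f^{(i)}-\nabla f,\qquad b_\alpha=\sum_i\alpha^{(i)}b^{(i)},\qquad V(\alpha)=\sum_i(\alpha^{(i)})^2\sigma_i^2 .
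$$

**Assumption 2.3 (Finite Bias).** $\|b^{(i)}(w)\|\le G$ for all $i$ and $w$.

The constant $G$ enters our bounds only through
$$
\Lambda:=1+\log\Big(1+\frac{T(G^2+\sigma_{\max}^2)}{\sigma_0^2}\Big),\qquad \sigma_{\max}:=\max_i\sigma_i .
$$
These three assumptions suffice for the oracle inequality. To derive a rate we also need a useful mixture to exist.

**Assumption 2.4 (Local Mixtures).** There are $V,\zeta,\kappa\ge0$, a radius $R\in(0,\infty]$, and a measurable map $v\mapsto\alpha_v\in\Delta_M$ such that, for every $v\in\mathbb R^d$, we have $V(\alpha_v)\le V$ and
$$
\|b_{\alpha_v}(w)-b_{\alpha_v}(w')\|\le\zeta+\kappa\|w-w'\|\qquad\text{whenever }\|w-v\|,\|w'-v\|\le R .
$$

The map is unknown to the algorithm. Only the variation of the mixture's bias is restricted, and only within one ball. Stationary bias is the case $\zeta=\kappa=0$, $R=\infty$, with any weights. The parameter $\zeta$ covers bounded bias, and $\kappa$ covers bounded Hessian dissimilarity.

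## 3 Our Basic Approach

**Design Philosophy: Predict the Gradient.** When biases drift arbitrarily, past observations of a peer's bias say little about its current value. We therefore regress the target's gradient directly on the peers' current gradients. This requires only that one mixture stay accurate for a while.

**Formulation: Corrected Aggregation.** Fix an integer $1\le K\le T/2$ and let $m=\lfloor T/(2K)\rfloor\ge T/(4K)$. Step $k\le K$ spends $2m$ rounds at the point $w_k$. Let $g_k^{(i)}$ be the average of client $i$'s first $m$ replies, and let $y_k$ be the average of the target's last $m$ replies. We form an estimate $\widehat g_k$ of $\nabla_k:=\nabla f(w_k)$ and set
$$
w_{k+1}=w_k-\widehat g_k/(2L).\tag{1}
$$
The output is uniform on $w_1,\dots,w_K$. The following standard inequality reduces convergence to estimation (proof in Appendix A).

**Lemma 3.1 (Descent).** For any vectors $\widehat g_k$, the update (1) satisfies
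$$
\sum_{k=1}^K\|\nabla_k\|^2+\frac12\sum_{k=1}^K\|\widehat g_k\|^2\le4L\delta+\sum_{k=1}^K\|\widehat g_k-\nabla_k\|^2 .
$$

**The Induced Cost.** For weights $\alpha$ and a correction $c\in\mathbb R^d$, define
$$
\mathcal L_k(\alpha,c):=\Big\|\sum_i\alpha^{(i)}g_k^{(i)}-c-\nabla_k\Big\|^2 .
$$
If $(\alpha,c)$ is determined before step $k$, independence gives
$$
\mathbb E[\mathcal L_k(\alpha,c)\mid\text{past}]\le\|b_\alpha(w_k)-c\|^2+V(\alpha)/m .\tag{2}
$$
For $c=0$, this is the bias–variance trade-off of Kiselman and Levy at step size $\eta=1/(Lm)$.

### 3.1 The Optimal Rate

Suppose that $\sigma_i=\sigma$ for all $i$ and $V=\sigma^2/n$, so that a useful mixture is worth $n$ clients. We will show that the minimax error is, up to logarithms,
$$
\Psi:=\frac{L\delta}{T}+\min\left\{\sigma\sqrt{\frac{L\delta}{T}},\;\;\zeta^2+\sigma\sqrt{\frac{(L/n+\kappa)\delta}{T}}+\frac{M\sigma^2}{T}+\Big(\frac{M\sigma^2\delta}{RT}\Big)^{2/3}\right\}.\tag{3}
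$$
The first entry of the minimum is the rate of training alone. To interpret the last term, note that descent at slope $\epsilon$ can cover a distance $\delta/\epsilon$, and so cross about $\delta/(\epsilon R)$ balls. Learning the mixture in one ball takes about $M\sigma^2/\epsilon^2$ rounds. Equating the product with $T$ and solving for $\epsilon^2$ gives that term.

### 3.2 Illustrative Case Study: Regional Peers

Fix a unit vector $e$. Suppose that $n$ peers share the target's risk on $\{\langle e,w\rangle\ge-R\}$, and another $n$ share it on $\{\langle e,w\rangle\le R\}$. Elsewhere their biases are arbitrary, subject to Assumption 2.3. No peer need agree with the target globally. Still, every ball of radius $R$ lies in one of the two half-spaces, so Assumption 2.4 holds with $\zeta=\kappa=0$. Our method therefore attains $O(\sigma\sqrt{L\delta/(nT)})$ for large $T$.

Over the whole class with $\zeta=\kappa=0$, there are three regimes. For $L=\delta=\sigma=1$ and $R\le1$, they are as follows, up to logarithms.

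| Budget | Minimax error |
|---|---|
| $T\le(M/R)^4$ | $T^{-1/2}$, as when training alone |
| $(M/R)^4\le T\le n^3(M/R)^4$ | $(M/(RT))^{2/3}$ |
| $T\ge n^3(M/R)^4$ | $(nT)^{-1/2}$, the full linear speedup |

## 4 Our Refined Approach

### 4.1 Estimating Weights and Biases Jointly

Fix a radius $\rho\in(0,\infty]$. We divide the steps into *epochs*, and each epoch into *windows*. Step 1 opens both. A later step $k$ opens a new epoch and window if $w_k$ is farther than $\rho$ from the first iterate of the current epoch. Otherwise, it opens a new window if $w_k$ is farther than $\rho/M$ from the first iterate of the current window. We fit one weight vector per epoch and one correction per window.

Let $X_k\in\mathbb R^{d\times(M-1)}$ have columns $g_k^{(i)}-g_k^{(0)}$ for $i\ge1$. Let $z_k=y_k-g_k^{(0)}$ and $\lambda=\sigma_0^2/m$. At step $k$ we solve
$$
\min_{a\in\mathbb R^{M-1},\ (c_W)}\ \lambda\|a\|^2+\sum_{j\le k\text{ in the current epoch}}\|X_ja-c_{W(j)}-z_j\|^2,\tag{4}
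$$
where $W(j)$ is the window containing $j$ and each $c_W\in\mathbb R^d$. The minimizer is unique. Let $\Pi_k(z):=X_ka-c_{W(k)}$ be its fitted value at step $k$. Our estimate is
$$
\widehat g_k=g_k^{(0)}+\Pi_k(z).\tag{5}
$$
Unlike the direction used by SP-CACW, this need not be a convex combination of the replies.

Our benchmark is
$$
\mathrm{OPT}:=\min\sum_{k=1}^K\mathcal L_k(\alpha_k,c_k),
$$
where $\alpha_k\in\Delta_M$ is constant on epochs and $c_k\in\mathbb R^d$ is constant on windows. The minimum is taken in hindsight, on the realized run.

### 4.2 Implications of Fitting Noisy Labels

Hold the matrices $X_k$, the epochs and the windows at their realized values. Then $\Pi_k$ is a linear map that can be applied to any label sequence. Split $z_k=u_k+\xi_k$ into the signal $u_k=\nabla_k-g_k^{(0)}$ and the noise $\xi_k=y_k-\nabla_k$. This gives
$$
\widehat g_k-\nabla_k=\big(\Pi_k(u)-u_k\big)+\Pi_k(\xi).\tag{6}
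$$

**Lemma 4.1 (Signal and Noise).** Let $S$ be the number of epochs, and $S'$ the number of windows that do not open an epoch. Under Assumptions 2.2 and 2.3:

(a) On every run, $\ \sum_k\|\Pi_k(u)-u_k\|^2\le\min\{\mathrm{OPT}+\lambda S,\ \sum_k\|u_k\|^2\}$.

(b) $\ \mathbb E\sum_k\|\Pi_k(\xi)\|^2\le\min\{2\lambda\Lambda\,\mathbb E[MS+S']-\lambda\,\mathbb ES,\ 2\lambda K\}$.

The proof is in Appendix B.1. New weights cost about $M\lambda$ and a new correction costs about $\lambda$, with no dependence on $d$.

### 4.3 Competing with Moving Weights

Put $\mathcal E:=16M\sigma_0^2\Lambda/T$, and let $P:=\sum_{k=1}^K\|w_{k+1}-w_k\|$ be the length of the trajectory. The next three results are proved in Appendices B.2–B.4.

**Theorem 4.1 (Oracle Inequality with Drifting Bias).** Under Assumptions 2.1–2.3, for every $\tau\in(0,1]$,
$$
\frac1K\,\mathbb E\sum_{k=1}^K\|\widehat g_k-\nabla_k\|^2\le(1+\tau)\frac{\mathbb E\,\mathrm{OPT}}K+\frac{\mathcal E}{\tau}\Big(1+\frac{2\,\mathbb EP}{\rho}\Big),\tag{7}
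$$
and
$$
\mathrm{err}\le\frac{4L\delta}K+(1+\tau)\frac{\mathbb E\,\mathrm{OPT}}K+\frac{\mathcal E}\tau+\frac12\Big(\frac{K\mathcal E}{\tau L\rho}\Big)^2.\tag{8}
$$
Moreover, however unhelpful the peers are,
$$
\mathrm{err}\le\frac{4L\delta}K+\frac{24K\sigma_0^2}T.\tag{9}
$$

**Theorem 4.2 (Convergence with Local Mixtures).** Under Assumptions 2.1–2.4, there is a power of two $K\le T/2$, depending only on the problem parameters, for which the radius $\rho=\mathcal E\delta\,(K/(L\delta))^{3/2}$ gives
$$
\mathrm{err}\le C\left[\frac{L\delta}T+\min\left\{\sigma_0\sqrt{\frac{L\delta}T},\;\;\zeta^2+\sqrt{\frac{(LV+\kappa\sigma_0^2\Lambda)\delta}T}+\mathcal E+\Big(\frac{\mathcal E\delta}R\Big)^{2/3}\right\}\right],
$$
where $C$ is an absolute constant. In the setting of (3), $\mathrm{err}=O(\Lambda\Psi)$.

**Corollary 4.3 (Unknown Heterogeneity).** Let $T\ge16$ and $T'=\lfloor T/(2\log_2T)\rfloor$. There is an algorithm that uses at most $T$ rounds and does not know $V,\zeta,\kappa,R$, whose error is at most twice the bound of Theorem 4.2 for budget $T'$, plus $8\sigma_0^2(\log_2T)/T'$.

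**Discussion.** For $\rho=\infty$, OPT is at most the cumulative cost of the best fixed weights in hindsight. Inequality (7) is then a minibatch counterpart of the theorem of Kiselman and Levy, with factor $1+\tau$ and without stationarity.

The convergence rates can also be compared directly. With a tuned step size, their analysis gives an error of order
$$
\min_\alpha\Big\{\|b_\alpha\|^2+\sqrt{L\delta V(\alpha)/T}\Big\}+\frac{L\delta+Mg_{\max}^2\log T}T
$$
under stationary bias. Apply Theorem 4.2 with $R=\infty$, $\kappa=0$ and $\zeta=2\inf_c\sup_w\|b_\alpha(w)-c\|$. For arbitrarily drifting bias, it gives an error of order
$$
\inf_{\alpha,c}\Big\{\sup_w\|b_\alpha(w)-c\|^2+\sqrt{L\delta V(\alpha)/T}\Big\}+\frac{L\delta+M\sigma_0^2\Lambda}T .
$$
Under their assumptions we may take $G=2g_{\max}$ and $\sigma_i\le g_{\max}$, so $\sigma_0^2\Lambda=O(g_{\max}^2\log T)$. Our bound therefore implies their rate. The case of finite $R$ has no counterpart in their analysis.

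### 4.4 Final Algorithm

> **Algorithm 1: SP-LW.** Input: $w_1,L,\sigma_0,T,K,\rho$.
>
> For $k=1,\dots,K$:
> 1. Open a new epoch or window if the rule of Section 4.1 requires it.
> 2. Query $w_k$ for $2m$ rounds, and form $g_k^{(i)}$ and $y_k$.
> 3. Solve (4) and compute $\widehat g_k$ from (5).
> 4. Set $w_{k+1}=w_k-\widehat g_k/(2L)$.
>
> Return a uniformly random iterate among $w_1,\dots,w_K$.

The recursion in Appendix B.1 performs line 3 in $O(dM^2+M^3)$ operations.

## 5 A Matching Lower Bound

**Theorem 5.1 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $L,\delta,\sigma>0$, $\zeta,\kappa\ge0$ and $R\in(0,\infty]$. Let $n,M,T$ be integers with $1\le n\le M/2$ and $T\ge\max\{2,\sigma^2/(L\delta)\}$. For every randomized $T$-round algorithm, there is an instance in dimension $O(T\log T)$ that satisfies Assumptions 2.1–2.4 with $\sigma_i=\sigma$, $V=\sigma^2/n$ and $G=M\sqrt{L\delta}$, and on which
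$$
\mathrm{err}\ge c\,\Psi/\log T .
$$

On this class, $\Lambda=O(\log(MT))$ whenever $\sigma^2\ge L\delta/T$. For smaller $\sigma$, the first entry of the minimum in Theorem 4.2 already gives $O(L\delta/T)$. Hence **the minimax error lies between $c\Psi/\log T$ and $O(\Psi\log(MT))$.**

The proof is in Appendix C. The hard objective hides a sequence of points, all of which must be found to reach a stationary point. Finding each one requires a rare informative sample. A clock coordinate spreads the stages out in space, so that only a limited number are active in any ball. On that ball, the objective is an exact mixture of the clients' risks.

The theorem concerns the worst case over the class. The instances that force the factor $M$ use biases that drift and cancel, and their peers may be less smooth than the target. Smaller classes, such as stationary biases, can admit faster rates.

## 6 Conclusion

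Restarted least squares lets a target client compete with weights and bias corrections that change during training. This removes the stationarity assumption from the guarantee for convergence-aware weighting, and the resulting rate is minimax optimal up to logarithms. It remains open to close the logarithmic gap, and to determine whether requiring all peers to be $L$-smooth reduces the dependence on $M$.

## Appendix A: Proof of Lemma 3.1

By smoothness and (1),
$$
4L\big(f(w_k)-f(w_{k+1})\big)\ge2\langle\nabla_k,\widehat g_k\rangle-\tfrac12\|\widehat g_k\|^2=\|\nabla_k\|^2+\tfrac12\|\widehat g_k\|^2-\|\widehat g_k-\nabla_k\|^2 .
$$
Sum over $k$ and use $f(w_1)-f(w_{K+1})\le\delta$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Step 1: Eliminating the Corrections.** Fix an epoch and an arbitrary label sequence $z$. Let $t_k$ be the position of step $k$ in its window, and let $\mu_k=1-1/t_k$. Let $\bar X_k$ and $\bar z_k$ be the means over the earlier steps of that window, taken to be zero if $t_k=1$. Define
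$$
\widetilde X_k=\sqrt{\mu_k}\,(X_k-\bar X_k),\qquad\widetilde z_k=\sqrt{\mu_k}\,(z_k-\bar z_k).
$$
For any vectors $e_1,\dots,e_t$, with $\bar e_j$ the mean of $e_1,\dots,e_{j-1}$, the usual recursion for the sample variance gives
$$
\min_c\sum_{j\le t}\|e_j-c\|^2=\sum_{j\le t}(1-1/j)\|e_j-\bar e_j\|^2.\tag{10}
$$
At the minimizer, $e_t-c=(1-1/t)(e_t-\bar e_t)$. Apply this in each window with $e_j=X_ja-z_j$. The value of (4) becomes
$$
\Phi_k=\min_a\Big\{\lambda\|a\|^2+\sum_{j\le k}\|\widetilde X_ja-\widetilde z_j\|^2\Big\},
$$
with the sum restricted to the epoch. If $a_k$ is the minimizer, then $z_k-\Pi_k(z)=\sqrt{\mu_k}\,(\widetilde z_k-\widetilde X_ka_k)$.

**Step 2: The Recursion.** Let $\Sigma_k=\lambda I+\sum_{j\le k}\widetilde X_j^\top\widetilde X_j$. At the first step of an epoch, read $(\Sigma_{k-1},a_{k-1},\Phi_{k-1})$ as $(\lambda I,0,0)$. Put
$$
q_k(z)=\bar z_k+(X_k-\bar X_k)a_{k-1},\qquad e=\widetilde z_k-\widetilde X_ka_{k-1}=\sqrt{\mu_k}\,(z_k-q_k(z)).
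$$
At $a=a_{k-1}+h$, the objective defining $\Phi_k$ equals $\Phi_{k-1}+h^\top\Sigma_{k-1}h+\|\widetilde X_kh-e\|^2$. It is minimized by $h=\Sigma_k^{-1}\widetilde X_k^\top e$. With $B_k=\widetilde X_k\Sigma_k^{-1}\widetilde X_k^\top$, we obtain
$$
\widetilde z_k-\widetilde X_ka_k=(I-B_k)e,\qquad\Phi_k-\Phi_{k-1}=e^\top(I-B_k)e .
$$
Since $\Sigma_k\succeq\widetilde X_k^\top\widetilde X_k$, we have $0\preceq B_k\preceq I$. Define $\Gamma_k=t_k^{-1}I+\mu_kB_k$. Then $0\preceq\Gamma_k\preceq I$ and $I-\Gamma_k=\mu_k(I-B_k)$, so
$$
\begin{aligned}
z_k-\Pi_k(z)&=(I-\Gamma_k)(z_k-q_k(z)),\\
\iota_k(z):=\Phi_k-\Phi_{k-1}&=(z_k-q_k(z))^\top(I-\Gamma_k)(z_k-q_k(z)).
\end{aligned}\tag{11}
$$
The sum $\sum_{k=1}^K\iota_k(z)$ is the sum, over epochs, of the final value of (4). Taking $a=0$ and $c_W=0$ shows that it is at most $\sum_k\|z_k\|^2$.

**Step 3: The Signal.** Since $(I-\Gamma_k)^2\preceq I-\Gamma_k$, (11) gives $\|u_k-\Pi_k(u)\|^2\le\iota_k(u)$. For $\alpha\in\Delta_M$, the vector $a=(\alpha^{(1)},\dots,\alpha^{(M-1)})$ satisfies $\|a\|\le1$ and
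$$
\|X_ka-c-u_k\|^2=\mathcal L_k(\alpha,c).
$$
Substituting the minimizer of OPT in each epoch yields $\sum_k\iota_k(u)\le\mathrm{OPT}+\lambda S$. Together with the last sentence of Step 2, this proves (a).

**Step 4: The Noise.** Let $\mathbb E_k$ condition on everything observed before the samples that form $y_k$. Then $\Gamma_k$ and $q:=q_k(\xi)$ are determined, $\mathbb E_k\xi_k=0$, and $\mathbb E_k\|\xi_k\|^2\le\lambda$. By (11), $\Pi_k(\xi)=(I-\Gamma_k)q+\Gamma_k\xi_k$. Therefore
$$
\begin{aligned}
\mathbb E_k\|\Pi_k(\xi)\|^2&\le q^\top(I-\Gamma_k)q+\mathbb E_k[\xi_k^\top\Gamma_k\xi_k],\\
\mathbb E_k\,\iota_k(\xi)&=q^\top(I-\Gamma_k)q+\mathbb E_k\|\xi_k\|^2-\mathbb E_k[\xi_k^\top\Gamma_k\xi_k].
\end{aligned}
$$
The increments $\iota_k(\xi)$ are nonnegative and sum to at most $\sum_k\|\xi_k\|^2$, so all these terms are integrable. Subtracting and summing gives
$$
\mathbb E\sum_k\|\Pi_k(\xi)\|^2\le2\lambda\,\mathbb E\sum_k\|\Gamma_k\|_{\rm op}.\tag{12}
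$$
In particular, the left side is at most $2\lambda K$.

**Step 5: Summing the Gains.** We have $\|\Gamma_k\|_{\rm op}\le1/t_k+\operatorname{tr}B_k$. In each of the $S+S'$ windows, $\sum1/t_k\le1+\log K\le\Lambda$. The inequality $1-x\le-\log x$ gives
$$
\operatorname{tr}B_k=\operatorname{tr}(I-\Sigma_k^{-1}\Sigma_{k-1})\le\log\det\Sigma_k-\log\det\Sigma_{k-1}.
$$
By (10), $\sum\|\widetilde X_j\|_F^2\le\sum\|X_j\|_F^2$ on every window. Telescoping and the AM–GM inequality now show that an epoch opened at step $k$ contributes at most $(M-1)\log(1+Y_k)$ to $\sum_j\operatorname{tr}B_j$, where
$$
Y_k=\frac1{(M-1)\lambda}\sum_{j=k}^K\|X_j\|_F^2 .
$$
Whether step $k$ opens an epoch is determined before that step. Given this past, the mean of $Y_k$ is at most
$$
K(G^2+2\sigma_{\max}^2/m)/\lambda\le T(G^2+\sigma_{\max}^2)/\sigma_0^2 .
$$
Conditional Jensen gives $\mathbb E\sum_k\operatorname{tr}B_k\le(M-1)(\Lambda-1)\,\mathbb ES$. Hence
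$$
\mathbb E\sum_k\|\Gamma_k\|_{\rm op}\le\Lambda\,\mathbb E[MS+S']-(M-1)\,\mathbb ES .
$$
Since $M\ge2$, substituting in (12) proves (b). ∎

### B.2 Proof of Theorem 4.1

Apply Minkowski's inequality to (6), using the second bounds in Lemma 4.1 and $\mathbb E\|u_k\|^2\le\lambda$. This gives
$$
\mathbb E\sum_k\|\widehat g_k-\nabla_k\|^2\le(1+\sqrt2)^2\lambda K\le6\lambda K .
$$
Since $\lambda\le4K\sigma_0^2/T$, Lemma 3.1 yields (9). It also shows that $\mathbb E\sum_k\|\widehat g_k\|^2<\infty$.

Next apply $\|x+y\|^2\le(1+\tau)\|x\|^2+(1+1/\tau)\|y\|^2$ to (6). Both coefficients are at most $2/\tau$, so the first bounds in Lemma 4.1 give
$$
\mathbb E\sum_k\|\widehat g_k-\nabla_k\|^2\le(1+\tau)\,\mathbb E\,\mathrm{OPT}+\frac{4\lambda\Lambda}\tau\,\mathbb E[MS+S'].
$$
The path between consecutive epoch openings has length greater than $\rho$, so $S\le1+P/\rho$. In the same way, $S'\le MP/\rho$. Since $4\lambda\Lambda M\le K\mathcal E$, we obtain (7).

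Finally, $P=\sum_k\|\widehat g_k\|/(2L)$, so Young's inequality gives
$$
\frac{2K\mathcal EP}{\tau\rho}\le\frac12\sum_k\|\widehat g_k\|^2+\frac K2\Big(\frac{K\mathcal E}{\tau L\rho}\Big)^2 .
$$
Insert this and (7) into Lemma 3.1, cancel the finite term $\frac12\mathbb E\sum_k\|\widehat g_k\|^2$, and divide by $K$. This proves (8). ∎

### B.3 Proof of Theorem 4.2

Let
$$
e_*=\max\Big\{\frac{2L\delta}T,\ \sqrt{\frac{VL\delta}T},\ \sqrt{\frac{\kappa\mathcal E\delta}M},\ \Big(\frac{\mathcal E\delta}R\Big)^{2/3}\Big\}.
$$
If $e_*>L\delta$, take $K=1$. The output is $w_1$, and smoothness gives $\|\nabla f(w_1)\|^2\le2L\delta\le2e_*$.

Otherwise, let $K$ be the largest power of two with $\epsilon^2:=L\delta/K\ge e_*$. Then $K\le T/2$, $\epsilon^2<2e_*$ and $\rho=\mathcal E\delta/\epsilon^3$. It follows that
$$
\rho\le R,\qquad\frac{\kappa\rho}M\le\epsilon,\qquad\frac Vm\le4\epsilon^2,\qquad\frac{K\mathcal E}{L\rho}=\epsilon .
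$$
Let $v$ and $v'$ be the first iterates of the epoch and the window containing step $k$. Use the comparator $\alpha_k=\alpha_v$ and $c_k=b_{\alpha_v}(v')$, which is determined before step $k$. Both $w_k$ and $v'$ lie within $\rho\le R$ of $v$, and $\|w_k-v'\|\le\rho/M$. By (2) and Assumption 2.4,
$$
\mathbb E\,\mathrm{OPT}/K\le(\zeta+\kappa\rho/M)^2+V/m\le2\zeta^2+6\epsilon^2 .
$$
Now (8) with $\tau=1$ gives $\mathrm{err}\le17\epsilon^2+4\zeta^2+\mathcal E\le34e_*+4\zeta^2+\mathcal E$. This is the bound with the second entry of the minimum.

For the first entry, choose $K$ in the same way from $e_*=\max\{2L\delta/T,\ \sigma_0\sqrt{L\delta/T}\}$. The case $e_*>L\delta$ is as before, and otherwise (9) gives $\mathrm{err}\le28\epsilon^2\le56e_*$. Use whichever choice has the smaller bound. ∎

### B.4 Proof of Corollary 4.3

The radius in Theorem 4.2 depends on $V,\zeta,\kappa,R$ only through $K$. Run the algorithm with budget $T'$ for every power of two $K\le T'/2$. There are at most $\log_2T$ runs. Estimate the gradient at each output $\widehat w_K$ from $T'$ fresh target replies, and return the output whose estimate has the smallest norm. This uses at most $T$ rounds.

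If $e_K$ are the estimation errors, then
$$
\|\nabla f(\widehat w)\|\le\min_K\|\nabla f(\widehat w_K)\|+2\max_K\|e_K\| .
$$
Square this inequality and use $\mathbb E\max_K\|e_K\|^2\le\sigma_0^2(\log_2T)/T'$. ∎

## Appendix C: Proof of Theorem 5.1

We may translate so that $w_1=0$. Symbols introduced in this appendix are local to it.

### C.1 A Chain with a Clock

Fix a nonincreasing $C^\infty$ function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Let $N,r\ge1$ be integers. Write $w=(s,x_1,\dots,x_N)$, with a clock $s\in\mathbb R$ and blocks $x_j\in\mathbb R^r$. The hidden points are unit vectors $\theta_j\in\{\pm r^{-1/2}\}^r$. For $1\le j\le N$, define
$$
\begin{aligned}
d_j&=\|x_j-\theta_j\|,& D_j&=\chi(4d_j-1),\\
\omega_j&=\chi(\|x_j\|-2),& \psi_j&=\omega_j\,(d_j^2-16),\\
\beta_j(s)&=\chi(|s-j|-1),& \phi_j(s)&=\chi(s-j)-\chi(s-j+1),
\end{aligned}
$$
and $Q_j=\int_0^{\|x_j\|}(1-\chi(t-1))\,dt$. Set $D_0=1$ and $D_{N+1}=0$. The function $D_j$ records whether $\theta_j$ has been found, $\psi_j$ pulls $x_j$ toward $\theta_j$, and $Q_j$ confines $x_j$.

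We have $\psi_j\in[-16,0]$, because $d_j\le4$ when $\|x_j\|\le3$. The function $\phi_j$ is nonnegative, is supported in $[j-1,j+1]$, and has integral 1. By telescoping,
$$
\chi(t)+\sum_{j=1}^k\phi_j(t)=\chi(t-k).\tag{13}
$$
Let $\bar D(t)=\chi(t)+\sum_{j=1}^ND_j\phi_j(t)$ and $A=1+256\|\chi'\|_\infty$. The hard function is
$$
F(w)=A\int_0^s\Big(\frac12-\bar D(t)\Big)dt+\sum_{j=1}^N\Big[Q_j+\big(D_{j+1}+\beta_j(s)D_{j-1}\big)\psi_j\Big].
$$
We split it into a hidden part $H$ and a public part $U$:
$$
H(w)=-2\sum_{j=1}^N\beta_j(s)D_{j-1}\,\omega_j\langle\theta_j,x_j\rangle,\qquad U=F-H .
$$
Given an integer $J\ge1$, for $1\le i\le J$ and $1\le a\le r$ we also define
$$
H_{i,a}(w)=-\frac2{\sqrt r}\sum_{j\equiv i\ (\mathrm{mod}\ J)}\beta_j(s)D_{j-1}\,\omega_j\,x_{j,a}.
$$

**Lemma C.1.** There is an absolute constant $C_0\ge1$ such that:

(a) $F$ and $H$ are $C_0$-smooth, $\|\nabla H\|\le C_0$, $\|\nabla H_{i,a}\|\le C_0$, and $F(0)-\inf F\le C_0N$.

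(b) If $D_j<1$ for some $1\le j\le N$, then $\|\nabla F(w)\|\ge1/8$.

*Proof.* (a) The functions $D_j$, $\psi_j$, $\omega_j\langle\theta_j,x_j\rangle$, $\omega_jx_{j,a}$, $\beta_j$ and $\int_0^s\phi_j$ have values, gradients and Hessians bounded by absolute constants. So is the Hessian of $Q_j$. These bounds do not depend on $r$. Indeed, the Hessian of a radial function $g(\|x\|)$ has eigenvalues $g''(\|x\|)$ and $g'(\|x\|)/\|x\|$, and each radial cutoff above is constant within distance $1/4$ of its center.

In the variables $x_j$, the Hessian of $F$ is block tridiagonal with bounded blocks. At most four indices satisfy $|s-j|<2$, so the row for $s$ has a bounded number of nonzero blocks, each of bounded norm. Hence the whole Hessian has bounded operator norm. Likewise, at most four summands of $H$ or $H_{i,a}$ contribute at any point.

Finally, $F(0)\le0$. By (13), $\bar D\le1$, with $\bar D=1$ on $(-\infty,0]$ and $\bar D=0$ on $[N+1,\infty)$. Thus $F\ge-A(N+1)/2-32N$.

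(b) Suppose that $\|\nabla F(w)\|<1/8$. Take any $j$ with $D_j<1$, so that $d_j>1/4$. Let $\partial_j$ be the derivative in block $j$ along $(x_j-\theta_j)/d_j$. When $\|x_j\|\ge1$,
$$
\partial_j\|x_j\|\ge\frac{\|x_j\|-1}{\|x_j\|+1}\ge0 .
$$
Consequently $\partial_jQ_j\ge0$ everywhere, and $\partial_jQ_j\ge1/3$ when $\|x_j\|\ge2$. Also $\partial_j\omega_j\le0$, which gives $\partial_j\psi_j\ge2\omega_jd_j$.

The coefficient of $D_j$ in $F$ is $-A\int_0^s\phi_j+\psi_{j-1}+\beta_{j+1}\psi_{j+1}$, with out-of-range terms omitted. It is nonpositive, and $\partial_jD_j\le0$. Therefore
$$
\tfrac18>\partial_jF\ge\partial_jQ_j+2\omega_jd_j\big(D_{j+1}+\beta_j(s)D_{j-1}\big).
$$
This forces $\|x_j\|<2$, and so $\omega_j=1$. We have shown that
$$
D_j<1\quad\Longrightarrow\quad D_{j+1}+\beta_j(s)D_{j-1}<1/4 .\tag{14}
$$
Let $j_*$ be the first index with $D_{j_*}<1$. By (14) and induction, $D_j<1/4$ for all $j>j_*$. Since $D_{j_*-1}=1$, (14) also gives $\beta_{j_*}(s)<1/4$, so $|s-j_*|>1$.

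By (13), $\bar D(s)=1$ if $s<j_*-1$, and $\bar D(s)\le1/4$ if $s>j_*+1$. In either case,
$$
|\partial_sF|\ge A/4-16\sum_j|\beta_j'(s)|\ge A/4-64\|\chi'\|_\infty=1/4,
$$
a contradiction. ∎

### C.2 Progress Requires Informative Samples

Let $p\in(0,1]$. An *informed* client has sample loss $U+(Z/p)H$, with a fresh $Z\sim\mathrm{Bernoulli}(p)$ in each round. Its risk is $F$. An *uninformed* client returns the exact gradient of $U+\gamma H_{i,a}$, where $\gamma,i,a$ do not depend on $\theta$.

**Lemma C.2.** Suppose that $\nu\ge1$ clients are informed and the rest are uninformed. Let
$$
N=\lceil2T\min\{1,\nu p\}\rceil,\qquad r=\lceil3\log(8T(T+1))\rceil .
$$
For every randomized $T$-round algorithm there is a choice of $\theta$ with $\mathbb E\|\nabla F(\widehat w)\|^2\ge1/256$.

*Proof.* Draw the $\theta_j$ independently and uniformly. For fixed $x$, the event $\|x-\theta_j\|\le1/2$ implies $x\ne0$ and $\langle x/\|x\|,\theta_j\rangle\ge\sqrt3/2$. By Hoeffding's inequality, it has probability at most $e^{-3r/8}$.

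Let the superscript $[k]$ mean that every $D_j$ with $j>k$ is replaced by zero. If $d_j>1/2$ for all $j>k$, this replacement changes none of the gradients at $w$. The formula for $U$ is that of $F$ with each $\beta_jD_{j-1}\psi_j$ replaced by $\beta_jD_{j-1}\omega_j(\|x_j\|^2-15)$. Hence $U^{[k]}$ and $H_{i,a}^{[k]}$ depend only on $\theta_1,\dots,\theta_k$, while $H^{[k]}$ depends only on $\theta_1,\dots,\theta_{k+1}$.

Let $k_t$ count the rounds, among the first $t$, in which some informed client draws $Z=1$. Condition on all the $Z$'s and on the algorithm's random seed. Consider a simulated run in which round $t$ is answered using the functions truncated at $k_{t-1}$. Treat the output as query $T+1$. By induction, simulated query $t$ depends only on the $\theta_j$ with $j\le k_{t-1}$, since a reply involves one further hidden point only if some $Z$ equals 1.

Since $N\le2T$, a union bound shows that, except with probability $(T+1)Ne^{-3r/8}\le1/4$, every simulated query $t$ has $d_j>1/2$ for all $j>k_{t-1}$. On this event, induction on $t$ shows that the real and simulated runs coincide.

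By Markov's inequality, $\Pr(k_T\ge N)\le T\min\{1,\nu p\}/N\le1/2$. So with probability at least $1/4$, the real output has $D_N=0$, and then $\|\nabla F(\widehat w)\|\ge1/8$ by Lemma C.1(b). The claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

### C.3 Completing the Proof

**Step 1: Scaling.** Given $\epsilon>0$ and $\nu$, set $p=\min\{1,C_0^2\epsilon^2/\sigma^2\}$. Take $N$ and $r$ from Lemma C.2, and let $h=\delta/(C_0\epsilon N)$. Replace every loss $\ell(w)$ by $\epsilon h\,\ell(w/h)$. The target is always informed.

The initial gap is at most $\delta$. Every variance is at most $C_0^2\epsilon^2(1-p)/p\le\sigma^2$. The scaled versions of $F$ and $H$ are smooth with constant
$$
L_\epsilon=\frac{C_0^2\epsilon^2N}\delta\le\frac{C_0^2\epsilon^2}\delta\Big(1+2T\min\Big\{1,\frac{\nu C_0^2\epsilon^2}{\sigma^2}\Big\}\Big).\tag{15}
$$
By Lemma C.2, every algorithm has $\mathrm{err}\ge\epsilon^2/256$ on some such instance.

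Write $\mathcal A=\sigma\sqrt{L\delta/T}$. The hypothesis on $T$ gives $\mathcal A\le L\delta$. For each value $e$ below, we take $\epsilon^2=c_0e$, where $c_0$ is a small absolute constant, and verify the assumptions. Each $e$ either equals $L\delta/T$ or is at most $\mathcal A/\sqrt\nu$. In both cases (15) gives $L_\epsilon\le L$. Each uninformed client has $|\gamma|\le M-1$, so all biases are at most $C_0M\epsilon\le M\sqrt{L\delta}$. It remains to check Assumption 2.4.

**Step 2: The Terms $L\delta/T$ and $\mathcal A/\sqrt n$.** Take $e$ to be either value. Let $\nu=n$ and give the other clients the loss $U$. Uniform weights on the informed clients have zero bias and $V(\alpha)=\sigma^2/n$.

**Step 3: The Terms in $\zeta$ and $\kappa$.** Let $\nu=1$, give all peers the loss $U$, and use uniform weights on all clients. Then $V(\alpha)\le\sigma^2/n$ and
$$
b_\alpha(w)=-\tfrac{M-1}M\,\epsilon\,\nabla H(w/h).
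$$
For $e=\min\{\mathcal A,\zeta^2\}$, this bias varies by at most $2C_0\epsilon\le\zeta$.

If $\kappa\delta\ge\sigma^2/T$, we may also take $e=\min\{\mathcal A,\sigma\sqrt{\kappa\delta/T}\}$. Then $e\le\kappa\delta$, so (15) gives $L_\epsilon\le\kappa$, and $b_\alpha$ is $\kappa$-Lipschitz.

**Step 4: The Terms in $M$ and $R$.** Let $\nu=1$ and $J=\lfloor(M-1)/(2r)\rfloor$, and suppose that $J\ge10$. Put $n'=M-Jr$, so that $n'\ge M/2\ge n$. For each pair $(i,a)$, give two peers the losses
$$
U+(n'-1)H_{i,a}\qquad\text{and}\qquad U-(n'-1)H_{i,a}.
$$
Give the remaining $M-1-2Jr$ peers the loss $U$. Take
$$
e=\min\Big\{\mathcal A,\frac{J\sigma^2}T\Big\}\qquad\text{or, if }R<\infty,\qquad e=\min\Big\{\mathcal A,\Big(\frac{J\sigma^2\delta}{RT}\Big)^{2/3}\Big\}.
$$
Call $j$ *active* on a ball of radius $R$ if the unscaled clock satisfies $|s-j|<2$ somewhere in that ball. The active indices are consecutive, and there are at most $\min\{N,\,2R/h+5\}$ of them.

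We claim that this number is at most $J$. For the first choice of $e$, we have $N\le1+2C_0^2c_0J\le J$. For the second, we may assume $N>J$. Then $N\le4Tp$, and
$$
\frac{2R}h=\frac{2C_0R\epsilon N}\delta\le\frac{8C_0^3RT\epsilon^3}{\sigma^2\delta}\le8C_0^3c_0^{3/2}J\le\frac J2 .
$$
Since $J\ge10$, the claim follows.

Each residue class $i$ therefore contains at most one active index $j(i)$. Let $\varsigma_{i,a}$ be the sign of $\theta_{j(i),a}$, or $+1$ if the class has no active index. Throughout the ball,
$$
\nabla H=\sum_{i,a}\varsigma_{i,a}\nabla H_{i,a}.
$$
Select the target, all peers with loss $U$, and the peer with sign $\varsigma_{i,a}$ from each pair. This gives exactly $n'$ clients. On the ball, their unscaled mean gradients sum to
$$
n'\nabla U+\nabla H+(n'-1)\nabla H=n'\nabla F .
$$
Uniform weights on them thus have zero bias on the ball and $V(\alpha)\le\sigma^2/n$. The weights are a step function of the clock coordinate of the ball's center, so they are measurable. Assumption 2.4 holds, even with $\zeta=\kappa=0$.

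**Step 5: Combining the Bounds.** If $J<10$, then $n\le M/2\le10r$. Step 2 gives a lower bound of order $L\delta/T+\mathcal A/\sqrt r$, which is $\Omega(\Psi/r)$.

If $J\ge10$, then $J\ge M/(4r)$. The quantity $\Psi$ is at most $L\delta/T$ plus the sum of $\min\{\mathcal A,x\}$ over the five values
$$
x\in\Big\{\zeta^2,\ \frac{\mathcal A}{\sqrt n},\ \sigma\sqrt{\frac{\kappa\delta}T},\ \frac{M\sigma^2}T,\ \Big(\frac{M\sigma^2\delta}{RT}\Big)^{2/3}\Big\}.
$$
Steps 2–4 give a lower bound of order $1/r$ times each nonzero summand. The only exception is the $\kappa$ term when $\kappa\delta<\sigma^2/T$, and that term is then smaller than $M\sigma^2/T$. Choosing the instance for the largest summand gives $\mathrm{err}=\Omega(\Psi/r)$.

Finally, $r=O(\log T)$, and the dimension is $1+Nr=O(T\log T)$. ∎
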